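# Well-Linked Sets and the Complexity of Fair Many-to-One Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(U\cup V,E)$ be a bipartite graph whose side $U$ is colored. Generalized Fair Matching asks for an assignment of each vertex of $U$ to a neighbor such that, at each $v\in V$, the counts of any two colors differ by at most a threshold $L(v)$. Three unrelated algorithms show that the problem is FPT with respect to $|V|$, the feedback edge number, and the treewidth combined with the maximum degree of $V$. We show that one parameter underlies all three cases: the largest size $\mathrm{wl}(G)$ of a 3-well-linked subset of $V$. The problem is polynomial for every fixed value of $\mathrm{wl}$, and it has a randomized FPT algorithm with respect to $\mathrm{wl}$. A deterministic FPT algorithm exists if and only if Exact Matching is FPT with respect to the required number of red edges. For tree-cut width we obtain a deterministic FPT algorithm unconditionally. Conversely, consider a class closed under taking subgraphs, adding pendant vertices, and making or undoing double subdivisions. If the class has bounded treewidth, or membership in it depends only on the homeomorphism type, then the problem is NP-complete on it whenever $\mathrm{wl}$ is unbounded.

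## 1 Introduction

In a fair many-to-one matching, every vertex on the colored side $U$ of a bipartite graph is assigned to a neighbor in $V$, and every vertex of $V$ receives nearly equal numbers of all colors. Boehmer and Koana [1] proved that finding one is NP-hard for three colors and maximum degree three, and FPT with respect to $|V|$. Javadi and Shokouhi [13] allowed each vertex of $V$ its own threshold and studied structural parameters. They gave FPT algorithms for the feedback edge number ($\mathrm{fen}$), and for the treewidth ($\mathrm{tw}$) combined with the maximum degree $\Delta_V$ of $V$. They also handled neighborhood diversity, by merging twins until $|V|$ is small.

These results treat the two sides differently. A small $\Delta_V$ makes treewidth useful, while a small maximum degree $\Delta_U$ of $U$ does not [13]. The proofs also have little in common: they use integer programming, branching over a forest, and dynamic programming, respectively. We ask whether one property of the graph explains all three cases, and whether that property marks the limit of tractability.

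#### Our Contributions

For $A\subseteq V$, let $\lambda(A)$ be the number of vertices of $U$ with a neighbor in $A$ and a neighbor in $V\setminus A$. Call $W\subseteq V$ *3-well-linked* if
$$\lambda(A)\ge 3\min\{|W\cap A|,\,|W\setminus A|\}\qquad\text{for all }A\subseteq V.$$
Let $\mathrm{wl}(G)$ be the largest size of such a set. Table 1 compares it with other parameters.

| Restriction | Upper bound on $\mathrm{wl}$ |
|---|---|
| size of $V$ | $\lvert V\rvert$ |
| feedback edge number | $\max\{1,2\,\mathrm{fen}\}$ |
| treewidth and $\Delta_V$ | $(\mathrm{tw}+1)\Delta_V$ |
| tree-cut width ($\mathrm{tcw}$) | $\mathrm{tcw}^2$ |
| cactus, or $\Delta_V\le2$ | $1$ |

*Table 1. Cases covered by the parameter (Proposition 4).*

We prove that Generalized Fair Matching is polynomial for fixed $\mathrm{wl}$, randomized FPT with respect to $\mathrm{wl}$, and deterministically FPT with respect to $(\mathrm{wl},\Delta_U)$ (Theorem 7). The number of colors and the thresholds are unrestricted, and the treewidth may be unbounded. We deduce a deterministic FPT algorithm for tree-cut width (Theorem 11). None of the parameters used by the algorithms of [1, 13] is bounded even on cacti, although those algorithms are faster where they apply.

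For $\mathrm{wl}$ alone, removing the randomness is equivalent to finding a deterministic FPT algorithm for Exact Matching with respect to the required number of red edges (Theorem 12).

On the negative side, we consider classes closed under subgraphs, pendant vertices, and making or undoing double subdivisions. If such a class has bounded treewidth, or is defined by homeomorphism types alone, then unbounded $\mathrm{wl}$ implies NP-completeness (Theorem 5). Hence, unless P = NP, the problem is polynomial on such a class exactly when $\mathrm{wl}$ is bounded (Corollary 10).

#### Related Work

Koutecký, Lassota and Ligthart [14] recently extended the FPT result for $|V|$ to size constraints. Tree-cut width is due to Wollan [21], and its algorithmic study began with Ganian, Kim and Szeider [10]. Jacob, Lochet and Paul [12] determined its topological obstructions, building on Ding and Oporowski [6]. Our Lemma 6 is an analogue for bounded treewidth in which all branch vertices must lie in $V$. The definition of $\mathrm{wl}$ is a hypergraph form of the usual notion of a well-linked set; see [2].

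Our decomposition follows the recursive scheme with which Robertson and Seymour approximate treewidth [19], combined with important separators [5]. Expressing constraints on two edges by matching gadgets is familiar from general factors [3]. Lassota and Ligthart [15] proved that matching integer programs are FPT in the number of additional columns and W[1]-hard in the number of additional rows. Lemma 9 uses their algorithm to handle both at once, when the additional rows and their right-hand sides are binary. The idea of working in residue classes comes from [4, 15]. What we add is that one point of each class suffices for all ways of satisfying the additional rows.

Exact Matching has a randomized polynomial algorithm [16]. Recent preprints give deterministic algorithms running in polynomial time on bipartite graphs [7] and in subexponential time on general graphs [11]. To our knowledge, no deterministic FPT algorithm in the required number of red edges is known for general graphs; see [9] for partial results.

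## 2 Preliminaries

We write $[a,b]=\{a,\dots,b\}$ and $[b]=[1,b]$. Bipartite graphs have designated sides $U$ and $V$, which subgraphs inherit. For a vertex set $A$, the set $N(A)$ consists of the vertices outside $A$ with a neighbor in $A$. The notation $O^*$ hides polynomial factors, and $\varphi$ denotes a computable function that may change between occurrences.

A *left-perfect many-to-one matching* is a set $M\subseteq E$ with exactly one edge at each vertex of $U$. Let $M_c(v)$ be the set of vertices of color $c$ matched to $v$. The vertex $v$ is *fair* if $|M_c(v)|-|M_{c'}(v)|\le L(v)$ for all colors $c,c'$.

> **Generalized Fair Matching**
> **Input:** A bipartite graph $G=(U\cup V,E)$, colors $C$, a coloring $U\to C$, and thresholds $L:V\to\mathbb Z_{\ge0}$.
> **Question:** Does $G$ have a *fair matching*, that is, a left-perfect many-to-one matching in which all vertices of $V$ are fair?

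> **Exact Matching**
> **Input:** A graph with red and blue edges, and an integer $r$.
> **Question:** Does some perfect matching have exactly $r$ red edges?

To exclude trivial cases, we assume that $|C|\ge2$, that $E\ne\emptyset$, and that no vertex of $U$ is isolated. Exact Matching has a randomized polynomial algorithm without false positives [16].

We use three small gadgets, which also occur in [13].

- A *fixed pendant* at $v\in V$ is a vertex of $U$ adjacent only to $v$. It must be matched to $v$.
- An *optional pendant* at $v$ is a vertex of $U$ adjacent to $v$ and to a new leaf of threshold 1. It may be matched to either.
- Suppose the neighbors of $v$ have distinct colors. We make $v$ a *switch* by setting $L(v)=0$ and adding an optional pendant of each missing color. A switch takes all its neighbors or none.

Paths are *$U$-disjoint* if no two share a vertex of $U$. Such paths are edge-disjoint, and they correspond to flows with capacity one on each vertex of $U$. If $Y\subseteq U$ and $A$ consists of the $V$-vertices of some components of $G-Y$, then $\lambda(A)\le|Y|$.

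We need two standard properties of tree decompositions.

- **(T1)** For every vertex set $W$, some bag $S$ leaves at most $|W|/2$ vertices of $W$ in each component of $G-S$.
- **(T2)** If a family of connected subgraphs has no $j+1$ pairwise disjoint members, then some $j$ bags together meet all its members.

An *$f$-factor* is a spanning subgraph with degree vector $f$.

**Theorem 1 (Tutte [20]).** *A loopless multigraph $J$ has an $f$-factor, for $f:V(J)\to\mathbb Z$, if and only if for all disjoint $S,S'\subseteq V(J)$,*
$$\delta_{S,S'}(f):=f(S')-f(S)-\sum_{a\in S'}\deg_{J-S}(a)+\mathrm{odd}_{S,S'}(f)\le0 .$$
*Here $\mathrm{odd}_{S,S'}(f)$ counts the components $Q$ of $J-S-S'$ for which $f(Q)+|E(Q,S')|$ is odd.*

**Theorem 2 (Lassota and Ligthart [15, Theorem 2]).** *Consider an integer program given by equations and variable bounds. If all but $\rho$ columns have $\ell_1$-norm at most two, then it can be solved in time $O^*(\varphi(\rho))$.*

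A *piece* of a bipartite graph $H$ is a nonempty connected vertex set $A$ with $N_H(A)\subseteq U$. There is no edge between two disjoint pieces.

**Lemma 3.** *Let $w\in V$ be a vertex of $H$, and let $T\subseteq U$ be a set of vertices of $H$. Among the pieces that contain $w$, avoid $T$ and have at most $p$ neighbors, at most $4^p$ are inclusion-maximal. They can be listed in time $O^*(4^p)$.*

*Proof.* Join two $U$-vertices of $H$ if they have a common neighbor. Add a source adjacent to $N_H(w)$ and a sink adjacent to $T$. The neighborhood of a maximal piece is an important source–sink vertex separator in this graph: it is minimal, and no separator of at most its size has a strictly larger source side. There are at most $4^p$ important separators of size at most $p$, and they can be listed in the stated time [5, Chapter 8]. ∎

A *tree-cut decomposition* partitions the vertices of $G$ into possibly empty bags indexed by the nodes of a tree. The *torso* at a node is obtained by merging, for each branch at that node, all vertices in that branch into one new vertex. The width is at most $t$ if each tree edge defines a cut with at most $t$ edges, and each torso has at most $t$ vertices after its new vertices of degree at most two are repeatedly suppressed. The least possible width is $\mathrm{tcw}(G)$ [21].

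**Proposition 4.** *The bounds of Table 1 hold. Moreover, $|W|\le\mathrm{tcw}(G)^2$ for every $W\subseteq V$ such that*
$$|E(S,\overline S)|\ge3\min\{|W\cap S|,|W\setminus S|\}\qquad\text{for all }S\subseteq U\cup V.\tag{1}$$

*Proof.* Let $W$ be 3-well-linked with $|W|\ge2$. Clearly $|W|\le|V|$. Each vertex counted by $\lambda(S\cap V)$ is incident with an edge of $E(S,\overline S)$, so $W$ satisfies (1). Hence any two vertices of $W$ are joined by three edge-disjoint paths. This is impossible in a cactus or when $\Delta_V\le2$. It also shows that every vertex of $W$ has degree at least three in the 2-core. The sum of $\deg-2$ over the 2-core is at most $2\,\mathrm{fen}$, so $|W|\le2\,\mathrm{fen}$.

Next, take $S$ from (T1) and let $Y=(S\cap U)\cup N(S\cap V)$. Each component of $G-Y$ contains at most half of $W$. So the components can be divided into two groups, each containing at least a third of $W$. It follows that $|W|\le|Y|\le(\mathrm{tw}+1)\Delta_V$.

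Finally, let $W$ satisfy (1), take a tree-cut decomposition of width $t$, and suppose $|W|>t^2$. Every tree edge has a side with at most $t/3$ vertices of $W$. Orient it away from that side, and consider the torso at a sink. Each torso vertex represents at most $t$ vertices of $W$, so more than $t$ torso vertices represent at least one. These are pairwise joined by three edge-disjoint paths. Suppression preserves this property, so none of them is ever suppressed, a contradiction. ∎

## 3 NP-hardness Results

A class of bipartite graphs with designated sides is *closed* if it is closed under taking subgraphs, adding a pendant vertex, subdividing an edge twice, and undoing such a subdivision. It is *side-blind* if, together with $G$, it contains every bipartite graph homeomorphic to $G$, with every choice of sides.

**Theorem 5.** *Let $\mathcal G$ be a closed class that has bounded treewidth or is side-blind. If $\mathrm{wl}$ is unbounded on $\mathcal G$, then Generalized Fair Matching is NP-complete on $\mathcal G$, even with thresholds in $\{0,1\}$.*

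We first find the subgraphs forced by a large value of $\mathrm{wl}$. For $X\subseteq V$, an *$X$-tripod* consists of a center $w\in V\setminus X$ and three paths from $w$ to $X$. Each path meets $X$ only in its last vertex, and no two share a vertex outside $X\cup\{w\}$. The *body* of the tripod is its part outside $X$.

A *bouquet of order $n$* consists of vertices $s_1,s_2,s_3\in V$, not necessarily distinct, and $n$ $\{s_1,s_2,s_3\}$-tripods with disjoint bodies, whose $i$-th paths end at $s_i$. A *chain of order $n$* consists of distinct $v_1,\dots,v_n\in V$ and $2n$ paths from $v_j$ to $v_{j+1}$ for each $j<n$. The interiors of all these paths are pairwise disjoint and avoid $v_1,\dots,v_n$.

**Lemma 6.** *If $\mathrm{tw}(G)<t$ and $G$ contains neither a bouquet nor a chain of order $n$, then $\mathrm{wl}(G)$ is bounded by a function of $t$ and $n$.*

*Proof.* Let $\nu$ be large in terms of $t$ and $n$. Define a graph $\Gamma$ on $V$ by joining two vertices when $G$ has $\nu$ internally disjoint paths between them.

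*The components of $\Gamma$ are small.* Let $F$ be a subtree of $\Gamma$ with at most $n$ edges. Take a family of $\nu$ internally disjoint paths for each edge of $F$. From each family, discard the at most $n+1$ paths whose interiors meet $V(F)$.

Suppose that one family has interiors $P_1,\dots,P_{2t+1}$ and another has interiors $Q_1,\dots,Q_{2t+1}$, with every $P_i$ meeting every $Q_j$. The sets $P_i\cup Q_i$ are connected and pairwise intersecting, so one bag meets them all by (T2). But a bag has at most $t$ vertices, and each vertex lies in at most two of these sets. So this does not happen.

Now apply the bipartite Ramsey theorem to each pair of families in turn. For large $\nu$, we retain $3n$ paths in each family, with all interiors pairwise disjoint. Thus a path on $n$ vertices in $\Gamma$ would give a chain, and a vertex of degree $n$ would give a bouquet. Hence each component of $\Gamma$ has at most $n^n$ vertices.

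*Many paths lead to a small set.* Let $W$ be a sufficiently large 3-well-linked set, and take $S$ from (T1). Let $X$ be the union of the components of $\Gamma$ that meet $S$, so $|X|\le tn^n$. By grouping the components of $G-S$, we find sets $W_1,W_2\subseteq W\setminus X$, separated by $S$, of equal size $m\ge|W|/4-t-|X|$. For every $A\subseteq V$,
$$3|W_1\setminus A|+3|W_2\cap A|+\lambda(A)\ge3m,$$
because $\lambda(A)\ge3\min\{|W_1\cap A|,|W_2\setminus A|\}$. By the max-flow min-cut theorem, there are $3m$ $U$-disjoint paths from $W_1$ to $W_2$, three starting at each vertex of $W_1$. All of them meet $S$, and at most $t$ meet $S\cap U$. So for at least $m-t$ vertices of $W_1$, all three paths meet $X$. Keep these triples, and stop each path at its first vertex in $X$.

*An observation.* Consider $U$-disjoint paths that start in $V\setminus X$ and meet $X$ exactly in their last vertices. Suppose that a connected subgraph of their union avoids $X$ and contains the penultimate vertices of three of them. Then it contains the body of an $X$-tripod. Indeed, each $U$-vertex has degree two in the union, so those three vertices have degree one in the subgraph. A minimal tree containing them is therefore a subdivided claw. Its center has degree three and so lies in $V$.

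*The contradiction.* There are no $n|X|^3$ $X$-tripods with disjoint bodies, since $n$ of them would have the same ends and form a bouquet. By (T2), some set $Z$, disjoint from $X$ and of size at most $tn|X|^3$, meets all bodies. By the observation, each kept triple includes a path that meets $Z$. Take its segment from its last vertex in $Z$ to $X$.

At most $|Z|$ of these segments start in $U$. Since $m$ is large, some $2\nu$ of them have the same ends $z\in Z\cap V$ and $x\in X$. Their interiors avoid $Z$. By the observation, each component of the union of these interiors contains at most two of them. So $\nu$ of the segments are internally disjoint, and $zx$ is an edge of $\Gamma$. This gives $z\in X$, a contradiction. ∎

*Proof of Theorem 5.* Membership in NP is clear. We reduce from 3-Dimensional Matching. An instance has three disjoint sets of $m$ elements and $n\ge m$ triples, each with one element from each set. The question is whether some triples partition the elements.

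If $\mathcal G$ has bounded treewidth, Lemma 6 gives Case 1 or Case 3 below. Otherwise we are in Case 2.

**Case 1. $\mathcal G$ contains arbitrarily large bouquets.** For one pattern of equalities among $s_1,s_2,s_3$, the class contains the bouquets of all orders whose paths have length two. Put $s(e)=s_i$ for each element $e$ of the $i$-th set.

The colors are the elements and one extra color $0$. Each vertex in the image of $s$ has threshold 0. It gets one fixed pendant of every color except the elements mapped to it. For each triple $\tau$, create $w_\tau\in V$. For each $e\in\tau$, create a vertex of color $e$ adjacent to $w_\tau$ and $s(e)$. Finally, make each $w_\tau$ a switch. The resulting graph is in $\mathcal G$.

Because of color 0, a vertex in the image of $s$ is fair exactly when it receives one vertex of each color mapped to it. Hence fair matchings correspond to partitions of the elements, where a triple is chosen when its switch takes nothing.

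**Case 2. $\mathcal G$ is side-blind and has unbounded treewidth.** By the grid theorem [18], every planar graph of maximum degree three is a topological minor of a member of $\mathcal G$. So $\mathcal G$ contains all bipartite planar graphs of maximum degree three, with any choice of sides. 3-Dimensional Matching remains NP-complete when its incidence graph is planar and each element lies in at most three triples [8]. Apply the construction of Case 1 to such an instance, with a separate vertex $s(e)$ for each element.

**Case 3. $\mathcal G$ contains arbitrarily large chains.** Number the triples $\tau_1,\dots,\tau_n$. A vector $x\in\{0,1\}^n$ describes a solution exactly when
$$\sum_jx_j=m\qquad\text{and}\qquad\sum_{j:\,e\in\tau_j}x_j-\sum_{j:\,e\notin\tau_j}x_j=2-m\quad\text{for every element }e.$$
Write this system as $\sum_ja_{ij}x_j=b_i$, where $a_{ij}\in\{1,-1\}$ and $|b_i|\le n$.

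Use colors $(i,1)$ and $(i,-1)$ for each row $i$, and create $v_1,\dots,v_n\in V$ with threshold 0. For each row $i$ and each $j<n$, join $v_j$ to $v_{j+1}$ by a bundle of $2n$ paths as follows.

- If $a_{ij}=a_{i,j+1}$, each path has length two, and its middle vertex has color $(i,a_{ij})$.
- Otherwise each path is $v_j\,u\,w\,u'\,v_{j+1}$, where $w$ is a switch, $u$ has color $(i,a_{ij})$, and $u'$ has color $(i,a_{i,j+1})$.

For all $i$ and $j$, give $v_j$ one optional pendant and $2n$ fixed pendants of color $(i,-a_{ij})$. For all $i$, also give $v_1$ exactly $n$ fixed pendants of color $(i,a_{i1})$, and give $v_n$ exactly $n+a_{in}b_i$ fixed pendants of color $(i,a_{in})$. The resulting graph is in $\mathcal G$.

The bundle $(i,j)$ supplies $n+a_{ij}p_{ij}$ vertices to $v_j$ and $n-a_{i,j+1}p_{ij}$ vertices to $v_{j+1}$, where $p_{ij}$ can be any integer in $[-n,n]$. Set $p_{i0}=0$ and $p_{in}=b_i$. Then $v_j$ receives $2n+a_{ij}(p_{ij}-p_{i,j-1})$ vertices of color $(i,a_{ij})$, and either $2n$ or $2n+1$ vertices of color $(i,-a_{ij})$.

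**Proof of Sufficiency.** Given a solution $x$, put $p_{ij}=\sum_{l\le j}a_{il}x_l$. Let $v_j$ take its optional pendants exactly when $x_j=1$. Then $v_j$ receives $2n+x_j$ vertices of every color.

**Proof of Necessity.** In a fair matching, $v_j$ receives $2n+x_j$ vertices of every color, for some $x_j\in\{0,1\}$. Thus $p_{ij}-p_{i,j-1}=a_{ij}x_j$, and summing over $j$ gives $\sum_ja_{ij}x_j=b_i$. ∎

## 4 FPT Results

**Theorem 7.** *Generalized Fair Matching can be solved*

1. *in time $O^*(\varphi(\mathrm{wl}))$ by a randomized algorithm that rejects every no-instance and accepts every yes-instance with probability at least $1/2$;*
2. *deterministically in polynomial time for each fixed value of $\mathrm{wl}$;*
3. *deterministically in time $O^*(\varphi(\mathrm{wl},\Delta_U))$;*
4. *deterministically in time $O^*(\varphi(\mathrm{wl}))$, provided that Exact Matching is deterministically FPT with respect to $r$.*

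*The value of $\mathrm{wl}$ need not be given.*

The proof has two ingredients. The first splits a piece into a few exceptional vertices, a possibly large set $R\subseteq U$, and smaller pieces with at most two neighbors in $R$. Those smaller pieces will behave like edges in a matching problem. For $k\ge1$, put
$$p=3k+2,\qquad\gamma=kp(4^p+1),\qquad\beta=2\gamma+14 .$$

**Lemma 8.** *Let $K$ be a piece of $G$ with $|N(K)|\le\beta$. In time $O^*(\varphi(k))$ we can either conclude that $\mathrm{wl}(G)>k$, or find $X\subseteq K\cap V$ and disjoint $Z,R\subseteq K\cap U$ such that*

- *$|X|\le k$, $|Z|\le\gamma+5$ and $X\cup Z\neq\emptyset$;*
- *every component $K'$ of $G[K]-(X\cup Z\cup R)$ is a piece of $G$ with $|N(K')|\le\beta$ and $|N(K')\cap R|\le2$.*

*Proof.* If $K\cap U=\emptyset$, then $K$ is a single vertex and we take $X=K$. Otherwise fix $u_0\in K\cap U$. Let $B=N(K)$ and $H=G[K\cup B]$. Call a vertex set *light* if it contains at most $|B|/2$ vertices of $B$. It suffices to find the following.

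> $(\ast)$ A set $X\subseteq K\cap V$ with $|X|\le k$, a set $Z_0$ of at most $\gamma+4$ $U$-vertices of $H$, and disjoint light pieces of $H-Z_0$, each with at most two neighbors in $H-Z_0$, whose $V$-vertices together are exactly $(K\cap V)\setminus X$.

Indeed, put $Z=(Z_0\setminus B)\cup\{u_0\}$, and let $R$ consist of the vertices of $(K\cap U)\setminus Z$ lying in none of these pieces. Each component $K'$ lies in one of the pieces, say $P$. Its neighbors in $G$ lie in
$$(P\cap B)\cup\{u_0\}\cup Z_0\cup N_{H-Z_0}(P)\subseteq U .$$
This set has size at most $\beta/2+\gamma+7=\beta$, and only its last part can meet $R$.

Call $Z_0$ *balanced* if all components of $H-Z_0$ are light. A balanced set of at most $\gamma+4$ $U$-vertices gives $(\ast)$ with $X=\emptyset$, so we stop whenever we find one.

**Step 1. A maximal anchored set.** Call $W\subseteq K\cap V$ *anchored* if, for every $T\subseteq B$ with $|T|\ge|B|/2$, the graph $H$ has $3|W|$ $U$-disjoint paths ending in $T$, three starting at each vertex of $W$. This can be tested with at most $2^\beta$ flow computations.

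Every anchored set is 3-well-linked in $G$. To see this, let $A\subseteq V$. Each vertex of $B$ has a neighbor in $K$. So, after possibly exchanging $A$ and $V\setminus A$, the set $T$ of vertices of $B$ with a neighbor in $K\setminus A$ has size at least $|B|/2$. Every path from $W\cap A$ to $T$ contains a vertex counted by $\lambda(A)$. Hence $\lambda(A)\ge3|W\cap A|$.

Starting from $\emptyset$, add vertices to $W$ as long as it stays anchored. If $|W|$ reaches $k+1$, report $\mathrm{wl}(G)>k$. From now on, $W$ is maximal and $|W|\le k$.

**Step 2. Small pieces around $W$.** Call a piece of $H$ *small* if it is light and has at most $p$ neighbors in $H$. For $w\in W$, let $\mathcal A_w$ be the family of inclusion-maximal small pieces containing $w$. It can be computed by applying Lemma 3 to every $T\subseteq B$ with $|T|\ge|B|/2$.

Suppose that some $\mathcal A_w$ has more than $4^p$ members, and let $D$ be the union of $4^p+1$ of them. If $D$ were light, all of them would be maximal in the sense of Lemma 3 for $T=B\setminus D$, which is impossible. So $D$ is not light. After deleting the neighborhoods of these pieces, each component lies inside one of them or avoids $D$, and in both cases it is light. We have found a balanced set of size at most $\gamma$.

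We may therefore assume that $|\mathcal A_w|\le4^p$ for all $w\in W$. Let $D$ be the union of all members of these families, and let $Z_0$ be the union of their neighborhoods. Then $|Z_0|\le\gamma$, and every component of $H-Z_0$ that meets $D$ lies inside one of those members. Put $X=W\setminus D$. No small piece meets $X$.

**Step 3. Covering the other vertices of $V$.** We find, for every $v\in(K\cap V)\setminus X$, a light piece $P_v\ni v$ of $H-Z_0$ that avoids $X$ and has at most two neighbors in $H-Z_0$. If $v\in D$, take its component in $H-Z_0$.

Otherwise $v\notin W$, so $W\cup\{v\}$ fails the anchoring condition for some $T$. Since $W$ is anchored, a minimum cut gives $W'\subseteq W$ and $Y\subseteq U$ such that $Y$ meets all paths of $H$ from $W'\cup\{v\}$ to $T$, and
$$|Y|\le3|W'|+2\le p.$$
The components of $H-Y$ that meet $W'\cup\{v\}$ avoid $T$, so they are small. Let $A$ be the union of those that meet $W'$. Then $N_H(A)\subseteq Y$, and $|N_H(A)|\ge3|W'|$ because $W$ is anchored. So $Y'=Y\setminus N_H(A)$ has at most two vertices. Each component of $A$ lies in a member of some $\mathcal A_w$, so $N_H(A)\subseteq D\cup Z_0$.

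Let $P_v$ be the component of $v$ in $H-Z_0-Y'$. It avoids $D$, since $v\notin D$. Hence it avoids all of $Y$, and lies in the component of $v$ in $H-Y$. That component is small, so $P_v$ is light and avoids $X$.

**Step 4. Making the pieces disjoint.** Work in $H-Z_0$, and discard any piece contained in another. Suppose two remaining pieces $P$ and $P'$ intersect. Since they are connected, each contains a neighbor of the other. Thus $P\cup P'$ is a piece with at most two neighbors.

If $P\cup P'$ is light, replace $P$ and $P'$ by their union. If it is not light, then $Z_0\cup N(P)\cup N(P')$ is balanced, because each remaining component lies in $P$, in $P'$, or outside both. This set has size at most $\gamma+4$. Repeating the step therefore gives $(\ast)$. ∎

The second ingredient handles the exceptional vertices. Each vertex of $X$ will contribute an integer variable, and each vertex of $Z$ an additional row. Trying all values of these variables would not give FPT time.

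**Lemma 9.** *Consider the integer program*
$$\mathbf Tx+\mathbf Mz=b,\qquad\mathbf Dz=d,\qquad x\in\prod_{i=1}^{\rho}[0,N_i],\qquad z\text{ binary},$$
*with integer data given in unary. Suppose that $\mathbf M$ has entries in $\{0,\pm1\}$ and at most two nonzero entries per column, that $\mathbf D$ is a binary matrix with $h$ rows and $\sigma$ nonzero columns, and that $d$ is binary.*

*In time $O^*(\varphi(\rho,h))$ we can compute a list of Exact Matching instances that contains a yes-instance if and only if the program is feasible. Each instance has $r\le\varphi(h)$ and at most $\varphi(h)\sigma$ red edges in total.*

*Proof.* We may assume $h\ge1$. For each entry $-1$ of $\mathbf M$, replace the term $-z_e$ by $z'-1$, with a new binary variable $z'$ and a new row $z_e+z'=1$. Then use two new rows to pad every column to exactly two ones. Make these two rows vacuous by equating each with a new $x$-variable of sufficiently large range. This increases $\rho$ by two.

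Now $\mathbf M$ is the incidence matrix of a loopless multigraph $J$, and $z$ describes an $f_x$-factor, where $f_x=b-\mathbf Tx$. Call an edge *special* if its column in $\mathbf D$ is nonzero. A solution uses at most $h$ special edges. Let $J_0$ be $J$ without its special edges.

**Step 1. One candidate in each residue class.** Call an integer point $x$ of the box *near* if some spanning subgraph of $J_0$ has a degree vector within $\ell_1$-distance $2h$ of $f_x$. The $x$-part of every solution is near. Put $q=4h(\rho+1)$. For $a\in[0,q-1]^\rho$, let $Q_a$ be the set of near points congruent to $a$ modulo $q$.

We can search $Q_a$ by Theorem 2, even subject to one further linear inequality on $x$. Write the degree equations of $J_0$ with a nonnegative surplus variable and a nonnegative deficit variable at each vertex. Add a row bounding the sum of these variables by $2h$, the rows $x=a+qy$, and the given inequality, using slack variables where needed. Only the $2\rho$ columns of $x$ and $y$ can have norm greater than two.

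If $Q_a\neq\emptyset$, we find points $x^0,\dots,x^\rho\in Q_a$, with repetition allowed, whose affine hull contains $Q_a$. To do so, compute integer equations for the affine hull of the points found so far. For each equation, search for a point of $Q_a$ violating it in either direction. Each success raises the dimension. The candidate for the class is the average
$$\bar x=\frac{x^0+\dots+x^\rho}{\rho+1}.$$
It lies in the box and in $a+4h\mathbb Z^\rho$.

**Step 2. The candidates suffice.** Take a solution with $x\in Q_a$. Let $F$ be its set of special edges, and let $g$ be the degree vector of $F$, so $\|g\|_1\le2h$. We show that $J_0$ has an $(f_{\bar x}-g)$-factor. Adding $F$ to it then gives a solution at $\bar x$.

Fix $S,S'$ as in Theorem 1 for $J_0$, and put $\psi(y)=\delta_{S,S'}(f_y-g)$. Then $\psi(x)\le0$. Changing one coordinate of a vector by one changes $\delta_{S,S'}$ by at most one. Since each $x^j$ is near, this gives $\psi(x^j)\le4h$.

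On $a+2\mathbb Z^\rho$ the term $\mathrm{odd}_{S,S'}(f_y-g)$ is constant. So on this set, $\psi$ agrees with an affine function with integer coefficients. The set contains $x$, $\bar x$ and all $x^j$.

If the values $\psi(x^j)$ are all equal, the affine function is constant on the affine hull of the $x^j$. Then $\psi(\bar x)=\psi(x)\le0$. Otherwise two of the values differ by a nonzero multiple of $q$, so one of them is at most $4h-q$. Then
$$(\rho+1)\,\psi(\bar x)=\sum_j\psi(x^j)\le4h(\rho+1)-q=0 .$$
In both cases $\psi(\bar x)\le0$, so Theorem 1 gives the required factor.

**Step 3. Testing a candidate.** Put $c_j=(h+1)^h+(h+1)^{j-1}$ for $j\in[h]$. Give each edge $e$ the weight $c(e)=\sum_j\mathbf D_{je}c_j$, and let $r=\sum_jd_jc_j$. Suppose $z$ has weight $r$. The terms $(h+1)^h$ force $\sum_j(\mathbf Dz)_j\le\sum_jd_j\le h$. Comparing digits in base $h+1$ then gives $\mathbf Dz=d$. The converse is clear, so we need an $f_{\bar x}$-factor of $J$ of weight exactly $r$.

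Discard the candidate unless $0\le f_{\bar x}\le\deg_J$. Otherwise apply Tutte's reduction to perfect matching. For each edge $e=vv'$, create adjacent vertices $e_v$ and $e_{v'}$. For each vertex $v$, create $\deg_J(v)-f_{\bar x}(v)$ vertices adjacent to all $e_v$. The $f_{\bar x}$-factors are exactly the sets of edges $e$ for which $e_ve_{v'}$ is used by some fixed perfect matching.

If $c(e)>0$, replace $e_ve_{v'}$ by a path of length $2c(e)-1$ whose edges alternate red and blue, starting with red. Color all other edges blue. The number of red edges in a perfect matching now equals the weight of its factor. ∎

*Proof of Theorem 7.* For $k=1,2,\dots$, apply Lemma 8 to the components of $G$, and recursively to the pieces it produces. If it reports $\mathrm{wl}(G)>k$, restart with $k+1$. We succeed for some $k\le\mathrm{wl}(G)$. Since each application removes a vertex, the recursion has at most $|U|+|V|$ nodes.

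For each piece $K$ in the recursion, we compute the table
$$\mathcal T(K)=\{Y\subseteq N(K):\ G[K\cup Y]\text{ has a fair matching}\}.$$
The answer is yes exactly when $\emptyset\in\mathcal T(K)$ for every component $K$ of $G$.

Let $K$ be split into $X,Z,R$ and pieces $K_1,\dots,K_m$ whose tables are known. Fix $Y\subseteq N(K)$, and put $Z'=Z\cup Y$ and $h=|Z'|\le\gamma+5+\beta$. An *option* of $K_i$ is a member of $\mathcal T(K_i)$ contained in $R\cup Z'$. Every $U$-vertex of $K_i$ has all its neighbors in $K_i$. Hence $Y\in\mathcal T(K)$ if and only if $R\cup Z'$ can be partitioned into one option for each $K_i$ and, for each $v\in X$, a set of neighbors that makes $v$ fair.

**Step 1. Reducing the options.** Call an option *ordinary* if it lies in $R$, and *special* otherwise. A partition uses at most $h$ special options. Number the options of each $K_i$ by elements of $[2^\beta]$.

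By [17], we can construct $O^*(\varphi(h))$ maps $[m]\to[h]$ such that every set of at most $h$ indices is mapped injectively by one of them. (If $h=0$, no reduction is needed.) Compose these with all maps $[h]\to[2^\beta]$. For each composite map, let $K_i$ keep its ordinary options and the option whose number is assigned to $i$, if there is one. Any given partition survives for some map. So we may assume that each $K_i$ has at most one special option. We discard a map if some $K_i$ has no option left.

Choose a *reference option* $O_i$ for each $K_i$ as follows. If possible, take an ordinary option that is not the intersection of the special option with $R$. Otherwise take the ordinary option if one exists, and the special option if not. For each other option $O$, let $F_i(O)=(O\mathbin\triangle O_i)\cap R$. This is a subset of $N(K_i)\cap R$, which has at most two elements. The choice ensures two properties.

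- (a) If $O_i$ is special, it is the only option of $K_i$.
- (b) If $F_i(O)=\emptyset$, then $O$ is the only option other than $O_i$.

**Step 2. The integer program.** We use binary variables $y_{i,O}$ for the options $O\ne O_i$, binary variables $t_{i,u}$ for $u\in N(K_i)\cap R$, and binary variables $e_{uv}$ for the edges with $u\in R\cup Z'$ and $v\in X$. Each $v\in X$ also has an integer variable $x_v\in[0,|U|]$. Let $\tilde t_{i,u}$ stand for $1-t_{i,u}$ if $u\in O_i$, and for $t_{i,u}$ otherwise. The constraints are
$$\sum_{O:\,u\in F_i(O)}y_{i,O}=t_{i,u}\qquad(i\in[m],\ u\in N(K_i)\cap R),\tag{2}$$
$$\sum_{O:\,|F_i(O)|\le1}y_{i,O}\le1\qquad(i\in[m]),\tag{3}$$
$$\sum_i\tilde t_{i,u}+\sum_ve_{uv}=1\qquad(u\in R),\tag{4}$$
$$x_v\le\sum_{u\text{ of color }c}e_{uv}\le x_v+L(v)\qquad(v\in X,\ c\in C),\tag{5}$$
$$\sum_i\sum_{O\ni u}y_{i,O}+\sum_ve_{uv}=1-|\{i:u\in O_i\}|\qquad(u\in Z').\tag{6}$$
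All sums range over the variables that exist.

For each $i$, at most one $y_{i,O}$ equals one. Two options with $|F_i(O)|\le1$ are excluded by (3). If $|F_i(O)|=2$, then every other set $F_i(O')$ is nonempty by (b). It therefore meets $F_i(O)$, and (2) excludes that pair.

So the variables select exactly one option of $K_i$, namely $O_i$ when they all vanish. Every option can be selected in this way, and $\tilde t_{i,u}$ indicates whether the selected option contains $u$. By (a), constraints (4) and (6) say that we have a partition. Constraint (5) holds for some $x_v$ exactly when $v$ is fair.

Write (3) as an equation with one binary slack variable. Write each constraint (5) as a single equation with $\min\{L(v),|U|\}$ binary slack variables. Each binary variable then occurs in at most two of the rows (2)–(5), with coefficients $\pm1$. If a right-hand side in (6) is negative, the program is infeasible. Otherwise Lemma 9 applies, with $\rho=|X|\le k$ and with (6) as $\mathbf Dz=d$.

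**Step 3. Solving the Exact Matching instances.** We have solved the problem in deterministic time $O^*(\varphi(k))$, apart from calls to Exact Matching with $r\le\varphi(k)$. This proves part 4.

For part 1, use the algorithm of [16], repeating each call until the total error probability is at most $1/2$. Errors can only remove sets from the tables, so no false positive arises.

For part 2, try all matchings of $r$ red edges, and test whether the remaining vertices have a blue perfect matching.

For part 3, note that each $u\in Z'$ is adjacent to at most $\Delta_U$ of the pieces $K_i$ and vertices of $X$. Each of these contributes at most one variable to its row in (6). Thus $\sigma\le h\Delta_U$, and every call has at most $\varphi(k,\Delta_U)$ red edges in total. The enumeration of part 2 then takes FPT time. ∎

Theorems 5 and 7 together give a dichotomy.

**Corollary 10.** *Let $\mathcal G$ be a closed class that has bounded treewidth or is side-blind. Generalized Fair Matching on $\mathcal G$ is in P if $\mathrm{wl}$ is bounded on $\mathcal G$, and is NP-complete otherwise.*

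For tree-cut width, we can reduce $\Delta_U$ to three and so avoid randomness.

**Theorem 11.** *Generalized Fair Matching is deterministically FPT with respect to tree-cut width.*

*Proof.* Replace each $u\in U$, with neighbors $v_1,\dots,v_d$, by a path $u_1w_1u_2\cdots w_{d-1}u_d$. Each $u_i$ has the color of $u$ and is adjacent to $v_i$. Each $w_i$ lies in $V$, has threshold 0, and gets one fixed pendant of every other color. So $w_i$ takes exactly one of $u_i$ and $u_{i+1}$. Hence exactly one $u_i$ is matched to its $v_i$, and each choice of $i$ is possible. The new instance $G'$ is equivalent and has $\Delta_U\le3$.

Let $W$ be 3-well-linked in $G'$ with $|W|\ge2$. Since $\lambda(\{w_i\})=2$, the set $W$ contains only original vertices. Given a vertex set $S$ of $G$, let $A$ consist of $S\cap V$ and all vertices $w_i$ created from members of $S\cap U$. A copy $u_i$ is counted by $\lambda(A)$ only if $uv_i\in E(S,\overline S)$. So $W$ satisfies (1) in $G$. Proposition 4 gives $\mathrm{wl}(G')\le\mathrm{tcw}(G)^2$, and part 3 of Theorem 7 applies. ∎

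Finally, for the parameter $\mathrm{wl}$ alone, the dependence on Exact Matching cannot be avoided.

**Theorem 12.** *Generalized Fair Matching is deterministically FPT with respect to $\mathrm{wl}$ if and only if Exact Matching is deterministically FPT with respect to $r$.*

*Proof.* One direction is part 4 of Theorem 7. For the other, let $(J,r)$ be an instance of Exact Matching. We use the colors $V(J)\cup\{0,*\}$ and build $G$ as follows.

- Create $v_0\in V$ with threshold 0 and one fixed pendant of each of the colors $0$ and $*$. Create $z_1,\dots,z_r\in U$ of color 0.
- For each edge $e=ab$ of $J$, create $w_e\in V$ and two vertices of colors $a$ and $b$, both adjacent to $w_e$ and $v_0$.
- For each red edge $e$, create $w'_e\in V$ adjacent to $z_1,\dots,z_r$, and a vertex $u_e$ of color $*$ adjacent to $w_e$ and $w'_e$. Give $w'_e$ threshold 0 and one optional pendant of each color in $V(J)$.
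- Make every $w_e$ a switch.

Call $e$ *chosen* if $w_e$ takes nothing. The vertex $v_0$ is fair exactly when the chosen edges form a perfect matching of $J$. For a red edge $e$, the vertex $w'_e$ receives $u_e$ exactly when $e$ is chosen. It must take exactly one $z_j$ in that case, and none otherwise. Since all $z_j$ must be matched, a fair matching exists if and only if $(J,r)$ is a yes-instance.

It remains to show that $\mathrm{wl}(G)\le3r+2$. Suppose $W$ is 3-well-linked and $|W|\ge3r+3$. All its vertices have degree at least three. Each component of $G-\{v_0,z_1,\dots,z_r\}$ therefore contains at most two of them. Choose $r+1$ components that meet $W$, and let $A$ be their set of $V$-vertices. Then both $W\cap A$ and $W\setminus A$ have at least $r+1$ vertices. But $\lambda(A)\le2(r+1)+r<3(r+1)$, a contradiction. ∎

## 5 Concluding Remark

The parameter $\mathrm{wl}$ accounts for the tractability of fair matching with respect to $|V|$, $\mathrm{fen}$ and $(\mathrm{tw},\Delta_V)$, and it determines the complexity on the classes of Corollary 10. We leave the following questions open.

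- Corollary 10 does not cover closed classes of unbounded treewidth that are not side-blind. A test case is the class of planar graphs whose 2-core has maximum degree three and has all its degree-three $V$-vertices on one face.
- The boundaries in Lemma 8 have size $2^{O(k)}$, so our bound on the running time is at least doubly exponential in $\mathrm{wl}$. Is randomized time $O^*(2^{\mathrm{poly}(\mathrm{wl})})$ possible?
- Theorem 5 uses unboundedly many colors, and Theorem 7 does not include the FPT result of [13] for tree-depth combined with $|C|$. On which closed classes is the problem FPT with respect to $|C|$?
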